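# The Price of Observation Noise in Horizon-Free Reward-Free Exploration for Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the total reward is at most 1, a $d$-dimensional linear mixture MDP can be explored without rewards in $\tilde O(d^2\varepsilon^{-2})$ episodes, almost regardless of the horizon $H$. This guarantee assumes that the agent sees every state exactly. We determine what happens when a known sensor misreports each state with probability at most $\sigma\le 1/3$. At constant accuracy, and up to factors polynomial in $d$ and $\log H$, the minimax sample complexity is polynomially equivalent to
$$\min\Big\{\tbinom{d+\ell}{d},\,H\Big\},\qquad \ell=\Big\lceil \frac{\log H}{\log(1/\sigma)}\Big\rceil .$$
Consequently, $\mathrm{poly}(d,\log H,1/\varepsilon)$ episodes suffice if and only if $\sigma\le H^{-\Omega(1)}$. At any constant noise level, the best bound polynomial in $d$ is linear in $H$, up to logarithms. For fixed $d\ge4$ the complexity is $(\log H)^{\Theta(d)}$. This last upper bound extends to every observable linear mixture POMDP, with unknown emissions and infinitely many hidden states. Without observability the rate becomes $H^{\Theta(d)}$.

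## 1 Introduction

Jiang and Agarwal (2018) asked whether reinforcement learning (RL) needs a number of episodes polynomial in the horizon $H$, once the total reward of an episode is normalized to 1. For time-homogeneous MDPs the answer is no, both in the tabular case (Wang et al., 2020) and with linear function approximation (Zhou and Gu, 2022; Zhang et al., 2024). Zhang, Zhang and Gu (2023) showed that this remains true when the reward is withheld during exploration: $\tilde\Theta(d^2\varepsilon^{-2})$ episodes are necessary and sufficient for linear mixture MDPs.

These results suggest that a long horizon is statistically free. Their proofs, however, treat every step as a clean sample of the transition kernel. An event of probability $1/H$ per step can decide the outcome of an episode, and such an event is much rarer than a typical sensor error. This leads to the question of the paper:

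> *How much observation noise can horizon-free RL tolerate, and what does the horizon cost beyond that level?*

We answer both parts for linear mixture MDPs.

- **A characterization.** We determine the minimax sample complexity jointly in $d$, $H$ and the noise level $\sigma$, up to polynomial equivalence. Horizon-free learning with polynomial dependence on $d$ is possible exactly when $\sigma\le H^{-\Omega(1)}$ (Corollary 5.7).
- **A polynomial horizon lower bound.** At any constant noise level, $\tilde\Omega(H\varepsilon^{-2})$ episodes are needed, even with a known reward and $O(\log(H/\varepsilon))$ states (Theorem 5.5). The bound sought by Jiang and Agarwal therefore holds as soon as one bit of the state is noisy. An upper bound of $\tilde O(d^4H\varepsilon^{-2})$ matches it in $H$ and $\varepsilon$ (Theorem 5.3).
- **Polylogarithmic bounds under partial observability.** Every observable linear mixture POMDP can be explored in $(d\log(H/\varepsilon))^{O(d)}\varepsilon^{-2}$ episodes, with no dependence on the numbers of states, actions or observations (Corollary 5.2). Both observability and an exponent of order $d$ are necessary (Theorem 5.6).

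**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $D(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $\mathrm{TV}\le D$. Distributions are row vectors. The letter $C$ denotes absolute constants, and $\tilde O,\tilde\Omega$ hide fixed powers of logarithms. Let
$$N_L=\tbinom{d+L}{d}$$
be the dimension of the space of polynomials of degree at most $L$ on $\mathbb R^d$. Factoring monomials gives $N_{kL}\le N_L^k$.

## 2 Related Work

**Horizon-free RL.** In addition to the works above, Wang et al. (2024) give horizon-free bounds for model classes of small eluder dimension. Zhou et al. (2026) obtain asymptotically optimal tabular regret with no dependence on $H$. Both assume exact states. Zhou et al. (2023) treat latent MDPs whose hidden context is revealed after each episode.

Huang and Cheng (2026) prove a lower bound for time-homogeneous low-rank MDPs that is linear in $H$ after normalizing the rewards. Its source is an unknown representation. In our lower bounds the features are known, and the instances become horizon-free when the noise is removed.

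**Partially observable RL.** Revealing POMDPs can be learned with sample complexity polynomial in $H$ (Jin et al., 2020a; Liu et al., 2022), including with linear structure (Cai et al., 2022). The upper bound of Chen, Bai and Mei (2023) carries a factor $H^2$ in addition to the entropy of the model class. The single-step lower bound of Chen, Wang et al. (2023) is for time-inhomogeneous models with revealing constant $O(1/H)$, so it does not address our question.

Observability was introduced by Even-Dar et al. (2007). Golowich et al. (2022) proved that it implies exponential filter stability, and used this to plan with short windows. We use the same phenomenon and prove the version we need.

**Reward-free RL.** The two-phase protocol is due to Jin et al. (2020b). Our algorithm is a batched form of the reward-free maximum likelihood method of Liu et al. (2023). The contribution here is the analysis and the lower bounds.

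*Table 1. Episodes needed when the total reward is at most 1. In the second row, $\alpha$ is the revealing constant and $\mathcal N$ is a covering number.*

| Observations | Result | Sample complexity |
|---|---|---|
| Exact | Zhang, Zhang and Gu (2023) | $\tilde\Theta(d^2\varepsilon^{-2})$ |
| Revealing, tabular | Chen, Bai and Mei (2023) | $\tilde O(S^2AH^2\log\mathcal N/(\alpha\varepsilon)^2)$ |
| Constant noise | Theorem 5.3 | $\tilde O(d^4H\varepsilon^{-2})$ |
| Constant noise, $d=O(\log\frac H\varepsilon)$ | Theorem 5.5 | $\tilde\Omega(H\varepsilon^{-2})$ |
| Constant noise, fixed $d,\varepsilon$ | Corollary 5.7 | $(\log H)^{\Theta(d)}$ |
| Arbitrary, fixed $d,\varepsilon$ | Theorems 5.1 and 5.6 | $H^{\Theta(d)}$ |

## 3 Preliminaries

The state, action and observation spaces $\mathcal S,\mathcal A,\mathcal O$ are countable, and $H\ge2$. An episode starts at $s_1\sim\mu$, where $\mu$ is known. At step $h\in[H]$ the agent sees $o_h\sim\mathbb O(\cdot|s_h)$ and chooses $a_h$. The state then moves to $s_{h+1}\sim\mathbb P(\cdot|s_h,a_h)$. A policy may use the whole observed history.

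**Definition 3.1 (Linear mixture MDP with a sensor).** The learner knows feature maps $\phi,\psi$ with values in $\mathbb R^d$, and a set $\Theta\subseteq\mathbb R^d$, such that
$$\mathbb P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle,\qquad \mathbb O_\theta(o|s)=\langle\psi(o|s),\theta\rangle$$
are probability kernels for every $\theta\in\Theta$. The true parameter $\theta^*\in\Theta$ is unknown. The sensor is *known* if $\mathbb O_\theta$ is the same for all $\theta\in\Theta$.

The identity sensor gives the usual linear mixture MDP (Ayoub et al., 2020). We need no norm bounds.

**Definition 3.2 (Noise and observability).** The following conditions are required for all $\theta\in\Theta$.

- For $\sigma\in(0,1/3]$, the sensor is *$\sigma$-noisy* if $\mathcal O=\mathcal S$ and $\mathbb O_\theta(s|s)\ge1-\sigma$ for all $s$. We then set $\lambda=\log(1/\sigma)/20000$.
- For $\gamma\in(0,1]$, the sensor is *$\gamma$-observable* if $\|(b-\nu)\mathbb O_\theta\|_1\ge\gamma\|b-\nu\|_1$ for all distributions $b,\nu$. We then set $\lambda=\gamma^2/750$.

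In either case we say that the sensor *has rate* $\lambda$. A $\sigma$-noisy sensor is $(1-2\sigma)$-observable, because $\|v\mathbb O_\theta-v\|_1\le2\sigma\|v\|_1$.

**Assumption 3.3 (Bounded total reward).** The total reward is a function $R(o_1,a_1,\dots,o_H,a_H)\in[0,1]$.

The value of a policy is the expectation of $R$. Deterministic policies suffice to approach the optimal value. For a deterministic policy $\pi$, we write $\mathbf P^\pi_\theta$ for the law of $(o_1,\dots,o_H)$.

**Definition 3.4 (Learnability).** Let $\varepsilon\in(0,1/8]$ and $\delta\in(0,1/3]$. An algorithm *$(\varepsilon,\delta)$-learns with $K$ episodes* if the following holds for every $\theta^*\in\Theta$. After $K$ episodes without rewards, with probability at least $1-\delta$, it returns an $\varepsilon$-optimal policy for every $R$.

Let $K^*(d,H,\sigma)$ be the least $K$ such that every $d$-dimensional problem with horizon $H$ and a known $\sigma$-noisy sensor can be $(1/8,1/3)$-learned with $K$ episodes.

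## 4 Algorithm

The algorithm keeps a set of plausible models and repeatedly runs a policy on which two of them disagree most. It starts from a net of $\Theta$ in the pseudometric
$$\rho(\theta,\theta')=\sup_{s,a}\|(\mathbb P_\theta-\mathbb P_{\theta'})(\cdot|s,a)\|_1+\sup_s\|(\mathbb O_\theta-\mathbb O_{\theta'})(\cdot|s)\|_1 .$$

> **Algorithm 1.** Input: the number of batches $M$ and the batch size $K_0$.
>
> **Phase I: Exploration**
> 1. Let $\alpha=\varepsilon\delta/(8MK_0H)$. Let $\mathcal U_1$ be a maximal $\alpha$-separated subset of $(\Theta,\rho)$, and let $\beta=\log(4M|\mathcal U_1|/\delta)$.
> 2. For $k=1,\dots,M$:
>    - Let $\Delta_k=\sup_\pi\max_{\theta,\theta'\in\mathcal U_k}\mathrm{TV}(\mathbf P_\theta^\pi,\mathbf P_{\theta'}^\pi)$. Choose a deterministic $\pi_k$ attaining at least $\Delta_k/2$.
>    - Run $\pi_k$ for $K_0$ episodes. Let $\mathcal L_k(\theta)$ be the log-likelihood of this batch.
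>    - Set $\mathcal U_{k+1}=\{\theta\in\mathcal U_k:\mathcal L_k(\theta)\ge\max_{\theta'\in\mathcal U_k}\mathcal L_k(\theta')-\beta\}$.
>
> **Phase II: Planning**
>
> 3. Fix any $\hat\theta\in\mathcal U_{M+1}$. Given $R$, return a deterministic policy that is $\varepsilon/4$-optimal under $\hat\theta$.

**Exploration.** Disagreement is measured on whole trajectories, so it never exceeds 1. The horizon can enter polynomially only through $M$ and $K_0$.

**Computational complexity.** The choice of $\pi_k$ and the planning step are treated as oracles. All our bounds concern the number of episodes.

## 5 Main Results

### 5.1 Upper Bounds

**Theorem 5.1.** Suppose that the sensor, known or not, has rate $\lambda$. Let $L$ be a positive integer with
$$\lambda L\ge 640\log(N_LH/\varepsilon).\tag{1}$$
For suitable $M$ and $K_0$, Algorithm 1 $(\varepsilon,\delta)$-learns with at most
$$\big(N_L\log(H/\varepsilon)\big)^{C}\,\varepsilon^{-2}\log(1/\delta)$$
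episodes. For an arbitrary sensor, the same bound holds with $L=H$.

**Corollary 5.2.** With a $\gamma$-observable sensor, known or not, $\big(d\gamma^{-1}\log(H/\varepsilon)\big)^{Cd}\varepsilon^{-2}\log(1/\delta)$ episodes suffice.

For large $d$ the next bound is better.

**Theorem 5.3.** With a known $\gamma$-observable sensor and suitable $M,K_0$, Algorithm 1 $(\varepsilon,\delta)$-learns with $\tilde O(d^4H\gamma^{-2}\varepsilon^{-2})\log(1/\delta)$ episodes.

**Corollary 5.4.** Suppose the sensor is known and $\sigma$-noisy. Let $\ell_\varepsilon=\lceil\log(H/\varepsilon)/\log(1/\sigma)\rceil$ and $\Psi_\varepsilon=\min\{N_{\ell_\varepsilon},H\}$. Then $(d\,\Psi_\varepsilon\log(H/\varepsilon))^C\varepsilon^{-2}\log(1/\delta)$ episodes suffice.

### 5.2 Lower Bounds

The hard instances hide a combination lock (cf. Krishnamurthy et al., 2016) behind false alarms. The states are a root, a goal, a sink, and pairs $(i,z)\in[n]\times\{0,1\}$. We call $z$ the *flag*. The actions are $[B]$, and every episode starts at the root.

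- The root moves to $(1,1)$ with probability $p$, and to $(1,0)$ otherwise.
- The state $(i,0)$ moves to $(i+1,0)$.
- Under action $a$, the state $(i,1)$ moves to $(i+1,1)$ with probability $g_i(a;\theta)$, and to $(i+1,0)$ otherwise. Each $g_i(a;\cdot)$ is linear.
- Here $(n+1,1)$ means the goal and $(n+1,0)$ means the root. The goal moves to the absorbing sink.

The sensor reports $(i,0)$ as $(i,1)$ with probability $\sigma$, and is otherwise exact. Observing the goal gives reward 1, and there is no other reward. The lower bounds hold even if this reward is known in advance.

**Theorem 5.5.** Let $\sigma\le1/3$, $\varepsilon\le1/8$ and $n=\lceil\log_2(H/\varepsilon)\rceil$, and assume $\sigma H\ge1024n$. There is a problem with a known $\sigma$-noisy sensor, $2n+3$ states, $B=\lceil2/\sigma\rceil$ actions and dimension $nB+1$ on which $(\varepsilon,1/3)$-learning requires
$$K\ge\frac{\sigma H}{4096\,n\,\varepsilon^2}.$$

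From now on, let $\ell=\lceil\log H/\log(1/\sigma)\rceil$ and $\Psi=\min\{N_\ell,H\}$.

**Theorem 5.6.** Let $d\ge4$.

(a) If $H^{-1/8}\le\sigma\le1/3$, then $K^*(d,H,\sigma)\ge\frac1{32}\Psi^{1/240}-16$.

(b) If $H\ge6$ and the known sensor is unrestricted, then $(1/8,1/3)$-learning can require $\frac18N_{H-2}^{1/80}-16$ episodes.

**Corollary 5.7.**

(a) We have $K^*(d,H,\sigma)\le(2d\,\Psi\log H)^C$. In the range of Theorem 5.6(a), $K^*+16\ge\Psi^{1/240}/32$. Outside that range, $\Psi\le(2d\log H)^C$.

(b) For fixed $d\ge4$ and fixed $\sigma$, we have $K^*=(\log H)^{\Theta(d)}$ as $H\to\infty$.

(c) Let $\sigma(H)\in(0,1/3]$. Problems with known $\sigma(H)$-noisy sensors can be $(\varepsilon,1/3)$-learned with $\mathrm{poly}(d,\log H,1/\varepsilon)$ episodes if and only if there is $c>0$ with $\sigma(H)\le H^{-c}$ for all $H$.

**Remark 5.8.** Coupling with the noiseless problem works only for $\sigma\ll1/H$. At $\sigma=H^{-0.01}$ an episode can contain $H^{0.99}$ wrong readings, yet $\mathrm{poly}(d,\log H,1/\varepsilon)$ episodes still suffice. At $\sigma=H^{-1/\log\log H}$ they do not.

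## 6 Proof Sketch of Theorem 5.1

The theorem follows from three lemmas, which are proved in Appendix A. Since the confidence sets are nested, every model that survives batch $k$ fits the data of $\pi_k$. We show that, for some $k$, these later models force the $k$-th model to be accurate on $\pi_k$ as well.

Call $\Theta$ *$(M,\Gamma)$-interpolating* if every sequence $\theta_1,\dots,\theta_M\in\Theta$ has an index $k$ such that, for all deterministic $\pi$ and all $\theta^*\in\Theta$,
$$\mathrm{TV}(\mathbf P^\pi_{\theta_k},\mathbf P^\pi_{\theta^*})\le\Gamma\max_{j>k}D(\mathbf P^\pi_{\theta_j},\mathbf P^\pi_{\theta^*})+\varepsilon/32 .$$
An empty maximum is 0.

**Lemma 6.1.** If $\Theta$ is $(M,\Gamma)$-interpolating with $\Gamma\ge1$, then Algorithm 1 $(\varepsilon,\delta)$-learns with a batch size $K_0=O\big(d\Gamma^2\varepsilon^{-2}\log\frac{dM\Gamma H}{\varepsilon\delta}\big)$.

The second lemma finds a linear relation in any long sequence of models.

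**Lemma 6.2.** Let $\mathcal F$ be a linear space of functions on $\Theta$ of dimension at most $N$. Let $\eta\in(0,1]$ and $2^M>(3M/\eta)^N$. For any $\theta_1,\dots,\theta_M\in\Theta$ there are an index $k$, points $\vartheta_1,\dots,\vartheta_N\in\Theta$ and numbers $|c_j|\le1$, $|e_i|\le\eta$ such that
$$f(\theta_k)=\sum_{j>k}c_jf(\theta_j)+\sum_{i=1}^Ne_if(\vartheta_i)\qquad\text{for all }f\in\mathcal F.\tag{2}$$

Trajectory probabilities have degree about $2H$ in $\theta$, so applying (2) to them costs $H^{O(d)}$. The main lemma shows that a relation of degree $O(L)$ is enough, and that the errors of the later models are not multiplied by any power of $H$.

**Lemma 6.3.** Suppose the sensor has rate $\lambda$ and $L\ge1/\lambda$ is an integer. Suppose (2) holds, with $|c_j|\le1$ and $|e_i|\le\eta$, for all polynomials of degree at most $5L$. Put
$$\kappa=2^{26}L^3M^5,\qquad \zeta=258L\kappa M^{3/2}e^{-\lambda L/8}+128LMN\eta .$$
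Then for all deterministic $\pi$ and all $\theta^*\in\Theta$,
$$\mathrm{TV}(\mathbf P^\pi_{\theta_k},\mathbf P^\pi_{\theta^*})\le20\kappa\sqrt M\max_{j>k}D(\mathbf P^\pi_{\theta_j},\mathbf P^\pi_{\theta^*})+3\sqrt{H\zeta}.$$

By filter stability, a model's prediction of the next observation is close to a ratio of two polynomials of degree $O(L)$, determined by a recent window. The difficulty is that the denominators of different models can differ by powers of $H$ on the rare windows that matter. We choose the start of the window by a renewal argument, so that all denominators are comparable at once.

**Proof of Theorem 5.1.** Set
$$X=N_LH/\varepsilon\ge16,\qquad N=N_L^5,\qquad \eta=X^{-30},\qquad M=\lceil40N\log_2X\rceil .$$
Then $3M\le X^8$, so $(3M/\eta)^N\le X^{38N}<2^M$. Lemma 6.2 therefore applies to polynomials of degree at most $5L$.

By (1), $L\ge1/\lambda$ and $e^{-\lambda L/8}\le X^{-80}$. Since $L\le X$ and $\kappa\le X^{50}$, we get $\zeta\le2X^{-14}$ and hence $3\sqrt{H\zeta}\le\varepsilon/32$. By Lemma 6.3, $\Theta$ is $(M,20\kappa\sqrt M)$-interpolating. Lemma 6.1 then bounds $MK_0$ as claimed, because $d,L\le N_L$.

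For an arbitrary sensor, take $L=H$ with the same $N,\eta,M$. Apply (2) to $f(\theta)=\mathbf P_\theta^\pi(\tau)-\mathbf P^\pi_{\theta^*}(\tau)$ and sum absolute values over trajectories $\tau$. As $N\eta\le\varepsilon/32$, the set $\Theta$ is $(M,M)$-interpolating. ∎

## 7 Conclusion

For linear mixture MDPs, observation noise creates an effective memory $\ell\approx\log H/\log(1/\sigma)$. The cost of learning is governed by the number of monomials of degree at most $\ell$ in the parameters, until this number reaches $H$.

Our characterization is up to polynomial equivalence, and its exponents are far from optimized. We do not know whether Theorem 5.3 extends to unknown sensors, and we make no claim of computational efficiency.

## References

- Atar, R. and Zeitouni, O. (1997). Lyapunov exponents for finite state nonlinear filtering. *SIAM J. Control Optim.*
- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *JCSS*.
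- Ayoub, A., Jia, Z., Szepesvári, C., Wang, M. and Yang, L. (2020). Model-based reinforcement learning with value-targeted regression. *ICML*.
- Benoist, T., Fraas, M., Pautrat, Y. and Pellegrini, C. (2019). Invariant measure for quantum trajectories. *Probab. Theory Relat. Fields*.
- Cai, Q., Yang, Z. and Wang, Z. (2022). Reinforcement learning from partial observation: linear function approximation with provable sample efficiency. *ICML*.
- Chen, F., Bai, Y. and Mei, S. (2023). Partially observable RL with B-stability. arXiv:2209.14990.
- Chen, F., Wang, H., Xiong, C., Mei, S. and Bai, Y. (2023). Lower bounds for learning in revealing POMDPs. arXiv:2302.01333.
- Even-Dar, E., Kakade, S. and Mansour, Y. (2007). The value of observation for monitoring dynamic systems. *IJCAI*.
- Foster, D., Han, Y., Qian, J. and Rakhlin, A. (2024). Online estimation via offline estimation. *NeurIPS*.
- Golowich, N., Moitra, A. and Rohatgi, D. (2022). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.
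- Huang, R. and Cheng, J. (2026). Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975.
- Jiang, N. and Agarwal, A. (2018). Open problem: the dependence of sample complexity lower bounds on planning horizon. *COLT*.
- Jin, C., Kakade, S., Krishnamurthy, A. and Liu, Q. (2020a). Sample-efficient reinforcement learning of undercomplete POMDPs. *NeurIPS*.
- Jin, C., Krishnamurthy, A., Simchowitz, M. and Yu, T. (2020b). Reward-free exploration for reinforcement learning. *ICML*.
- Krishnamurthy, A., Agarwal, A. and Langford, J. (2016). PAC reinforcement learning with rich observations. *NeurIPS*.
- Liu, Q., Chung, A., Szepesvári, C. and Jin, C. (2022). When is partially observable reinforcement learning not scary? arXiv:2204.08967.
- Liu, Q., Netrapalli, P., Szepesvári, C. and Jin, C. (2023). Optimistic MLE. *STOC*.
- Wang, R., Du, S., Yang, L. and Kakade, S. (2020). Is long horizon RL more difficult than short horizon RL? *NeurIPS*.
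- Wang, Z., Zhou, D., Lui, J. and Sun, W. (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
- Zhang, J., Zhang, W. and Gu, Q. (2023). Optimal horizon-free reward-free exploration for linear mixture MDPs. arXiv:2303.10165.
- Zhang, Z., Lee, J., Chen, Y. and Du, S. (2024). Horizon-free regret for linear Markov decision processes. arXiv:2403.10738.
- Zhou, D. and Gu, Q. (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.
- Zhou, R., Wang, R. and Du, S. (2023). Horizon-free and variance-dependent reinforcement learning for latent Markov decision processes. *ICML*.
- Zhou, R., Zhang, Z., Fazel, M. and Du, S. (2026). Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.

## A Omitted Proofs in Section 6

### A.1 Notation

Fix a deterministic policy $\pi$ and write $\tau_t=(o_1,\dots,o_t)$. Define the matrix
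$$G_\theta(\tau_t)(s,s')=\mathbb O_\theta(o_t|s)\,\mathbb P_\theta(s'|s,\pi(\tau_t)).$$
Given an initial law $b_0$, let $b_t$ and $q_t$ be the laws of $s_{t+1}$ and $o_{t+1}$ given $\tau_t$. They satisfy
$$q_t=b_t\mathbb O_\theta,\qquad b_{t-1}G_\theta(\tau_t)=q_{t-1}(o_t)\,b_t.\tag{3}$$
If $q_{t-1}(o_t)=0$ we set $b_t=\mu$, so that (3) always holds. A subscript $j$ or $*$ refers to the model $\theta_j$ or $\theta^*$ started from $\mu$. We abbreviate
$$D_j=D(\mathbf P_j,\mathbf P_*),\qquad D_{j,t}=D(q_{j,t},q_{*,t}),\qquad Y_{j,t}=\sqrt{\mathbf P_j(\tau_t)/\mathbf P_*(\tau_t)} .$$

### A.2 Proof of Lemma 6.1

The pseudometric $\rho$ comes from a seminorm in dimension at most $d$, and $\Theta$ has diameter at most 4. A volume argument gives $|\mathcal U_1|\le(9/\alpha)^d$. Hence some $K_0$ of the stated order satisfies $K_0\ge3\beta(32\Gamma/\varepsilon)^2$.

First suppose $\theta^*\in\mathcal U_1$. Given the earlier batches, each of
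$$e^{\mathcal L_k(\theta)-\mathcal L_k(\theta^*)}\quad\text{and}\quad \exp\Big(\tfrac12\big[\mathcal L_k(\theta)-\mathcal L_k(\theta^*)+K_0D^2(\mathbf P_\theta^{\pi_k},\mathbf P_{\theta^*}^{\pi_k})\big]\Big)$$
has expectation at most 1. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ both are at most $e^\beta$ for all $k$ and all $\theta\in\mathcal U_1$. On this event $\theta^*$ is never removed, and every $\theta\in\mathcal U_{k+1}$ satisfies
$$D(\mathbf P_\theta^{\pi_k},\mathbf P_{\theta^*}^{\pi_k})\le\sqrt{3\beta/K_0}\le\varepsilon/(32\Gamma).$$

By the triangle inequality, each $\mathcal U_k$ contains a model $\theta_k$ with $\mathrm{TV}(\mathbf P^{\pi_k}_{\theta_k},\mathbf P^{\pi_k}_{\theta^*})\ge\Delta_k/4$. Apply the interpolation property to this sequence, and take $\pi=\pi_k$ for the resulting index $k$. Since $\theta_j\in\mathcal U_{k+1}$ for $j>k$, we obtain $\Delta_k\le\varepsilon/4$. Both $\hat\theta$ and $\theta^*$ lie in $\mathcal U_k$, so $\sup_\pi\mathrm{TV}(\mathbf P^\pi_{\hat\theta},\mathbf P^\pi_{\theta^*})\le\varepsilon/4$.

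For general $\theta^*$, couple each step with the nearest point of $\mathcal U_1$. This changes the law of one episode by at most $H\alpha\le\varepsilon/8$ in total variation. It changes the law of all the data by at most $MK_0H\alpha\le\delta/2$. So, with probability at least $1-\delta$, the value of every deterministic policy for every reward is estimated within $3\varepsilon/8$. The returned policy then loses at most $2\cdot3\varepsilon/8+\varepsilon/4=\varepsilon$. ∎

### A.3 Proof of Lemma 6.2

Consider the $M$ functionals $f\mapsto f(\theta_j)$ on $\mathcal F$. Choose among them a basis of their span with the largest absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). Let $\vartheta_i$ be its points. By Cramer's rule, all $M$ functionals have coordinates in $[-1,1]$.

Their $2^M$ subset sums lie in at most $(3M/\eta)^N$ cubes of side $\eta$. So two distinct subsets have sums that differ by at most $\eta$ in every coordinate. Let $k$ be the smallest index in their symmetric difference, and solve for the $k$-th functional. If the basis has fewer than $N$ elements, pad with $e_i=0$. ∎

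### A.4 Proof of Lemma 6.3

Relabel $\theta_k$ as $\theta_0$ and the later models as $\theta_1,\dots,\theta_m$, so that $m+1\le M$. Call $\tau_t$ *balanced* if $Y_{j,t'}\in[1/2,2]$ for all $t'\le t$ and $0\le j\le m$. Let $I_t$ be the indicator of this event. On a balanced history, for $u\le t$,
$$\frac1{16}\le\frac{\mathbf P_j(o_{u+1:t}\mid\tau_u)}{\mathbf P_*(o_{u+1:t}\mid\tau_u)}\le16.\tag{4}$$

We restart all models from a common prior. For balanced $\tau_u$, let $\nu_u=\frac1{m+1}\sum_{j=0}^mb_{j,u}$. Let $\mathbf P^u_\theta$ be the law of $(o_{u+1},o_{u+2},\dots)$ under $\theta$ when $s_{u+1}\sim\nu_u$ and $\pi$ continues from $\tau_u$. Let $q^u_{j,t}$ be the law of $o_{t+1}$ given $o_{u+1:t}$ under $\mathbf P^u_{\theta_j}$, and put
$$Z^u_{j,t}=\frac{\mathbf P^u_{\theta_j}(o_{u+1:t})}{\mathbf P_j(o_{u+1:t}\mid\tau_u)} .$$
Since $b_{j,u}\le M\nu_u$, we have $Z_{j,t}^u\ge1/M$. The next two lemmas are proved in Appendix B.

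**Lemma A.1 (Forgetting).** Suppose the sensor has rate $\lambda$. Fix $\theta$, $\pi$ and initial laws $b\le Mb'$. If the observations are generated from $b$, the two filters satisfy
$$\mathbb E\,\mathrm{TV}(b_t,b'_t)\le2\sqrt Me^{-\lambda t}.$$
Moreover, $\mathrm{TV}(\mathbb O_\theta(\cdot|s),\mathbb O_{\theta'}(\cdot|s))\le2e^{-\lambda}$ for all $s$ and all $\theta,\theta'\in\Theta$.

In particular,
$$\mathbb E_j\big[\mathrm{TV}(q^u_{j,t},q_{j,t})\mid\tau_u\big]\le2\sqrt Me^{-\lambda(t-u)}.\tag{5}$$

**Lemma A.2 (A common window).** Let $W=2^{17}M^3L^2$ and $2L\le t<H$. Outside an event of $\mathbf P_*$-probability at most $e^{-\lambda L/8}$, every balanced $\tau_t$ admits an integer $u\in[t-2L,t-L]$ with $\max_jZ^u_{j,t}\le2LW$.

*Step 1: the predictions are almost affinely dependent.* Fix a balanced $\tau_t$, $t<H$, for which such a $u$ exists. If $t<2L$, take $u=0$ instead; then $Z^0_{j,t}=1$ and $q^0_{j,t}=q_{j,t}$. For each $o$ define
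$$f_o(\theta)=\mathbf P_\theta^u(o_{u+1:t},o)\big/\mathbf P_*(o_{u+1:t}\mid\tau_u).$$
This is a sum over hidden paths of products of at most $4L+1$ linear functions of $\theta$. A finite-dimensional function space is closed under pointwise limits. Hence $f_o$ agrees on $\Theta$ with a polynomial of degree at most $5L$.

By (4), $f_o(\theta_j)=z_jq^u_{j,t}(o)$, where $z_j\in[\frac1{16M},32LW]$ does not depend on $o$. Apply (2) to each $f_o$ and divide by $z_0$. This gives
$$q^u_{0,t}=\sum_{j\ge1}w_jq^u_{j,t}+e,\qquad\sum_{j\ge1}|w_j|\le512LM^2W=\kappa,\qquad\|e\|_1\le16M\eta F_u,$$
where $F_u=\sum_{i\le N}\mathbf P^u_{\vartheta_i}(o_{u+1:t})/\mathbf P_*(o_{u+1:t}\mid\tau_u)$. Summing over $o$ shows that $|1-\sum_jw_j|\le\|e\|_1$. Therefore
$$q_{0,t}-q_{*,t}=\sum_{j\ge1}w_j(q_{j,t}-q_{*,t})+\xi,\qquad\|\xi\|_1\le2\kappa\sum_{j\ge0}\mathrm{TV}(q^u_{j,t},q_{j,t})+32M\eta F_u .$$
Lemma D.2 now gives $D_{0,t}^2\le24\kappa^2\sum_{j\ge1}D_{j,t}^2+2\|\xi\|_1$.

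*Step 2: expectations.* The index $u$ is random, so we sum the bound on $\|\xi\|_1$ over its at most $2L$ possible values. For each fixed value, $\mathbb E_*[I_tF_u]\le1$. Also, by (4) and (5),
$$\mathbb E_*[I_t\,\mathrm{TV}(q^u_{j,t},q_{j,t})]\le32\sqrt Me^{-\lambda L}.$$
On the exceptional event of Lemma A.2 we use $D^2_{0,t}\le2$. Together these bounds give
$$\mathbb E_*[I_tD_{0,t}^2]\le24\kappa^2\sum_{j\ge1}\mathbb E_*[I_tD^2_{j,t}]+\zeta.\tag{6}$$

*Step 3: from predictions to trajectories.* Let $T$ be the first time the history is unbalanced, or $T=H$ if there is none. For $t<H$ we have $I_t=1$ exactly when $t<T$. For $j\ge1$, Lemma D.1 gives
$$\mathbb E_*(Y_{j,T}-1)^2\le D_j^2,\qquad\sum_{t<H}\mathbb E_*[I_tD^2_{j,t}]\le2D_j^2 .$$
For $j=0$, the same lemma and (6) give
$$\mathbb E_*(Y_{0,T}-1)^2\le2\sum_{t<H}\mathbb E_*[I_tD^2_{0,t}]\le96\kappa^2\sum_{j\ge1}D_j^2+2H\zeta .$$

Finally, $(1-Y_{0,H}^2)_+\le2\max_{j\ge0}|Y_{j,T}-1|$. Indeed, if $\tau_H$ is balanced then $T=H$, and otherwise the right side exceeds 1. Hence
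$$\mathrm{TV}(\mathbf P_0,\mathbf P_*)=\mathbb E_*(1-Y_{0,H}^2)_+\le2\Big(97\kappa^2\sum_{j\ge1}D_j^2+2H\zeta\Big)^{1/2},$$
which implies the lemma. ∎

### A.5 Proof of the Remaining Upper Bounds

**Proof of Theorem 5.3.** We use the operator telescoping that is standard for revealing POMDPs (Liu et al., 2022). Since the sensor is known, $G_\theta$ is linear in $\theta$. So, for fixed $\pi$ and $\theta^*$,
$$\mathcal E(v)=\sum_{t=1}^{H-1}\mathbb E_*\sum_o\|b_{*,t-1}G_v(\tau_{t-1},o)\|_1$$
is a seminorm on the span of $\Theta-\theta^*$. It is at most $2H$ on $\Theta-\theta^*$.

We have $\mathbf P_\theta(\tau_H)=\mu G_\theta(\tau_1)\cdots G_\theta(\tau_H)\mathbf 1$. Replace the factors $G_{\theta^*}$ by $G_\theta$ one at a time, starting from the right. Since $\sum_o\|xG_\theta(\tau,o)\|_1\le\|x\|_1$ and $(G_\theta-G_{\theta^*})\mathbf 1=0$, this gives
$$2\,\mathrm{TV}(\mathbf P_\theta,\mathbf P_*)\le\mathcal E(\theta-\theta^*).$$

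For a bound in the other direction, (3) gives
$$b_{*,t-1}(G_j-G_*)=(b_{*,t-1}-b_{j,t-1})G_j+(q_{j,t-1}-q_{*,t-1})(o)\,b_{j,t}+q_{*,t-1}(o)(b_{j,t}-b_{*,t}).$$
Observability then implies $\mathcal E(\theta_j-\theta^*)\le\frac3\gamma\sum_{t<H}\mathbb E_*\|q_{j,t}-q_{*,t}\|_1$.

Split each term according to whether $Y_{j,t}\ge1/2$. By Lemma D.1 and Cauchy–Schwarz, the parts with $Y_{j,t}\ge1/2$ sum to at most $2\sqrt{2H}D_j$. The same lemma gives $\mathbf P_*(Y_{j,t}<1/2)\le4D_j^2$, so the other parts sum to at most $8HD_j^2$. Hence
$$\mathcal E(\theta_j-\theta^*)\le33\sqrt HD_j/\gamma\qquad\text{whenever }\sqrt HD_j\le1 .$$

Apply Lemma 6.2 to affine functions, with $\eta=\varepsilon/(32H(d+1))$ and $M=O(d\log(dH/\varepsilon))$. Use (2) for the coordinates of $\theta-\theta^*$, and then apply $\mathcal E$. We obtain
$$\mathrm{TV}(\mathbf P_k,\mathbf P_*)\le17M\gamma^{-1}\sqrt H\max_{j>k}D_j+\varepsilon/32 .$$
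If $\sqrt HD_j>1$ for some $j>k$, this inequality holds trivially. Thus $\Theta$ is $(M,17M\sqrt H/\gamma)$-interpolating, and Lemma 6.1 completes the proof. ∎

**Proof of Corollary 5.2.** Since $N_L\le(L+1)^d$, condition (1) holds for some
$$L=O\big(\gamma^{-2}[d\log(2d/\gamma)+\log(H/\varepsilon)]\big).$$
Apply Theorem 5.1. ∎

**Proof of Corollary 5.4.** Choose an absolute integer $C_1$ such that $L=C_1\ell_\varepsilon$ satisfies $\lambda L\ge1280\log(H/\varepsilon)$. If $N_{\ell_\varepsilon}^{C_1}\le H$, then $N_L\le\Psi_\varepsilon^{C_1}\le H$. In this case (1) holds and Theorem 5.1 gives the bound. Otherwise $H\le\Psi_\varepsilon^{C_1}$, and Theorem 5.3 with $\gamma=1/3$ gives it. ∎

## B Proofs of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

We measure the distance between filters with an exterior product, as in Atar and Zeitouni (1997) and Benoist et al. (2019). Let
$$\omega(x,y)=\tfrac12\sum_{s,s'}|x_sy_{s'}-x_{s'}y_s| .$$
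This is a seminorm in each argument, and $\omega(x,x)=0$. It does not increase when a stochastic matrix is applied to both arguments. For distributions, $\mathrm{TV}\le\omega\le1$.

For arbitrary initial laws $b,b'$, put
$$\Phi_t(b,b')=\sup_\pi\sum_{\tau_t}\sqrt{\omega(bG_{1:t},b'G_{1:t})},\qquad G_{1:t}=G_\theta(\tau_1)\cdots G_\theta(\tau_t).$$
Let $P,P'$ be the two laws of the history. Each summand equals $\sqrt{P(\tau_t)P'(\tau_t)\,\omega(b_t,b_t')}$, so $\Phi_t\le1$. If $b\le Mb'$, then $P\le MP'$, and so $\mathbb E\,\mathrm{TV}(b_t,b_t')\le\sqrt M\,\Phi_t(b,b')$. It remains to prove $\Phi_t\le2e^{-\lambda t}$.

*Observable sensors.* Let $\varphi(n)=\sup_{t\ge n}\sup_{b,b'}\Phi_t(b,b')$. The vector $b'-b$ is $\mathrm{TV}(b,b')$ times a difference of two distributions. The seminorm property therefore gives
$$\Phi_t(b,b')\le2\sqrt{\mathrm{TV}(b,b')}\,\varphi(n)\qquad(t\ge n).\tag{7}$$

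Fix $\pi$. The affinity $\sum_{\tau_t}\sqrt{PP'}$ starts at 1 and is nonnegative. From time $t$ to $t+1$ it decreases by
$$\tfrac12\sum_{\tau_t}\sqrt{PP'}\,D^2(b_t\mathbb O_\theta,b'_t\mathbb O_\theta)\ge\tfrac{\gamma^2}2\sum_{\tau_t}\sqrt{PP'}\,\mathrm{TV}(b_t,b_t')^2 .$$
Let $t_0=\lceil512/\gamma^2\rceil$. Then some $k<t_0$ satisfies $\sum_{\tau_k}\sqrt{PP'}\,\mathrm{TV}(b_k,b_k')^2\le2^{-8}$. By Jensen's inequality, $\sum_{\tau_k}\sqrt{PP'}\,\mathrm{TV}(b_k,b_k')^{1/2}\le1/4$.

Applying (7) from time $k$ gives $\varphi(n+t_0)\le\varphi(n)/2$. Hence $\Phi_t\le2^{-\lfloor t/t_0\rfloor}\le2e^{-\gamma^2t/750}$.

*Noisy sensors.* If $\sigma>1/16$, the previous case with $\gamma=1/3$ suffices. Assume $\sigma\le1/16$. Let $z=|b'-b|$ entrywise, and write $r_x(o)=\sum_{s\ne o}x_s\mathbb O_\theta(o|s)$. Of any two distinct states, at least one differs from $o$. So for $G=G_\theta(o)$,
$$\omega(bG,b'G)\le\sum_{s\ne s'}b_sz_{s'}\mathbb O_\theta(o|s)\mathbb O_\theta(o|s')\le r_b(o)\,(z\mathbb O_\theta)(o)+(b\mathbb O_\theta)(o)\,r_z(o).$$
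Since $\sum_or_x(o)\le\sigma\|x\|_1$, Cauchy–Schwarz gives
$$\sum_o\sqrt{\omega(bG,b'G)}\le2\sqrt{\sigma\|z\|_1}\le\sqrt{8\sigma}\sqrt{\omega(b,b')}.$$
By homogeneity this bound iterates, so $\Phi_t\le(8\sigma)^{t/2}\le\sigma^{t/8}\le e^{-\lambda t}$.

For the last claim of the lemma, two $\sigma$-noisy sensors differ by at most $\sigma\le e^{-\lambda}$ in total variation. In the observable case, $2e^{-\lambda}\ge1$. ∎

### B.2 Proof of Lemma A.2

Run a sequence of trials, the first starting at time $t-2L$. A trial starting at $u$ *fails at age* $a\in[t-u]$ if $\tau_{u+a}$ is balanced and $a$ is the first positive age with $\max_jZ^u_{j,u+a}>aW$. The next trial then starts at $u+a$. Let $p_a$ be the $\mathbf P_*$-probability of failure at age $a$, given a balanced $\tau_u$.

Since $\mathbb E_j[Z^u_{j,u+a}\mid\tau_u]\le1$, Markov's inequality and (4) give
$$p_a\le16M/(aW).\tag{8}$$
We also claim that
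$$p_a\le32aM^{3/2}e^{-\lambda a/2}.\tag{9}$$

Suppose $a\ge2$ and model $j$ causes the failure. Then $Z_{j,u+a}^u/Z_{j,u+a-1}^u>a/(a-1)$. This means that the last observation lies in
$$E=\big\{o:q^u_{j,u+a-1}(o)>\tfrac a{a-1}\,q_{j,u+a-1}(o)\big\}.$$
This set satisfies $q_{j,u+a-1}(E)\le(a-1)\,\mathrm{TV}(q^u_{j,u+a-1},q_{j,u+a-1})$. Now (4), (5) and a union bound over $j$ give (9).

Suppose $a=1$. Let $\bar q=\frac1{m+1}\sum_iq_{i,u}$. By Lemma A.1, $\mathrm{TV}(q^u_{j,u},\bar q)\le2e^{-\lambda}$. If model $j$ causes a failure on observation $o$, then (4) gives
$$q^u_{j,u}(o)>Wq_{*,u}(o)/16\ge\bar q(o)+q_{*,u}(o).$$
Hence $p_1\le2Me^{-\lambda}$, and (9) holds in this case too.

The geometric mean of (8) and (9) gives $p_a\le e^{-\lambda a/4}/(16L)$. Since $\lambda L\ge1$,
$$\sum_{a\ge1}e^{\lambda a/8}p_a\le\frac1{16L}\cdot\frac8\lambda\le\frac12 .$$
By successive conditioning and Markov's inequality, the probability that the first $r$ trials all fail with total age above $L$ is at most $2^{-r}e^{-\lambda L/8}$. The union of these events over $r\ge1$ has probability at most $e^{-\lambda L/8}$.

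Outside this union, if $\tau_t$ is balanced, the trial still running at time $t$ started at some $u\le t-L$. It has not failed, so $\max_jZ^u_{j,t}\le(t-u)W\le2LW$. ∎

## C Proofs of the Lower Bounds

We use the instances of Section 5.2 with a finite parameter set $\{\theta_u\}$. The first coordinate of every $\theta_u$ is 1, so all transitions are linear in $\theta$. Assume that every $u$ has an action sequence on which all $g_i$ equal 1. For uniformly random $u$, define
$$\varrho_k=\max_{w\in[B]^n}\mathbb E_u\prod_{i\le k}g_i(w_i;\theta_u),\qquad\chi=\sum_{k=1}^n\varrho_{k-1}\sigma^{-k}.$$

**Lemma C.1.** Let $H\ge n+2$. Any algorithm that $(\varepsilon,1/3)$-learns this problem with $K$ episodes satisfies
$$K+\frac2\varepsilon\ge\min\Big\{\frac1{64\varepsilon\varrho_n},\ \frac H{1024\,n\chi\varepsilon^2}\Big\}.$$
If $\sigma=1$, so that the flag is invisible, the second term of the minimum can be dropped.

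*Proof.* A *round* runs from the root to the next root or goal. An episode has room for $J=\lfloor(H-1)/(n+1)\rfloor\ge H/(4n)$ complete rounds and at most one incomplete round. Set $p=4\varepsilon/J\le1/2$. The optimal value is at least $1-(1-p)^J\ge3\varepsilon$.

After learning, run the output policy for $\lceil1/\varepsilon\rceil$ more episodes. Under each $\theta_u$, the goal is seen with probability at least $\frac23(1-e^{-2})\ge\frac12$. Under the *null model*, in which $p=0$, it is never seen. So for each $u$, the laws of the whole interaction satisfy
$$\mathrm{KL}(\text{null}\,\|\,\theta_u)\ge\log2\ge1/2.\tag{10}$$

Condition on the learner's randomness and on the past before a round. Let $w_i$ be the action it takes at position $i$ if the first $i$ flag readings are all 1. These are the only actions it can take while the flag is on.

Given that the flag is switched on, let $h_k$, for $k\le n$, be the probability that it is switched off on leaving position $k$. Let $h_{n+1}$ be the probability of reaching the goal. Then $h_k\le\prod_{i<k}g_i(w_i;\theta_u)$ for all $k\le n+1$.

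Under the null law $Q_0$ of the round, the readings are independent Bernoulli$(\sigma)$ variables. Put $p'=p/(1-p)\le2p$. On the support of $Q_0$, the law $Q_u$ of the round under $\theta_u$ satisfies
$$\frac{Q_u}{Q_0}=\frac{1+p'F}{1+p'},\qquad F=\sum_{k\le n}h_k\sigma^{-k}\,\mathbf 1\{\text{the first }k\text{ readings are }1\}.$$
We have $\mathbb E_0F=1-h_{n+1}$, and $\mathbb E_0F^2\le\sum_{k\le n}h_k\sigma^{-k}$ by Cauchy–Schwarz. Using $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, we get
$$\mathrm{KL}(Q_0\|Q_u)\le2p\,h_{n+1}+2p^2\sum_{k\le n}h_k\sigma^{-k}.$$
If $\sigma=1$, the divergence equals $-\log(1-ph_{n+1})\le2ph_{n+1}$. An incomplete round carries no more divergence than a complete one.

Under the null model, the law of $w$ does not depend on $u$. By the chain rule, the divergence per episode, averaged over $u$, is at most
$$2J(2p\varrho_n+2p^2\chi)=16\varepsilon\varrho_n+64\varepsilon^2\chi/J .$$
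Comparing this with (10) over at most $K+2/\varepsilon$ episodes proves the lemma. ∎

We use two families.

**Family A.** Let $u\in[B]^n$ and $g_i(a;\theta_u)=\mathbf 1\{a=u_i\}$. One-hot coordinates give dimension $nB+1$, and $\varrho_k=B^{-k}$.

**Family B.** Let $u\in[B]^r$, and divide $n=rB^2$ positions into $r$ groups of size $B^2$. In group $c$, let
$$g_i(a;\theta_u)=1-(u_c-a)^2/B^2 .$$
The coordinates $1$, $u_c/B$ and $u_c^2/B^2$ give dimension $2r+1$. By convexity, the product over group $c$ is at most $e^{-(u_c-\bar w)^2}$, where $\bar w$ is the mean action in that group. The sum of this bound over all integers $u_c$ is at most $1+\sqrt\pi<3$. Hence $\varrho_n\le(3/B)^r$.

**Proof of Theorem 5.5.** Use Family A with the stated $n$ and $B$. Then $\varrho_n\le\varepsilon/H$, and $\chi\le2/\sigma$ because $B\sigma\ge2$. Lemma C.1 gives $K+2/\varepsilon\ge\sigma H/(2048n\varepsilon^2)$. Under the assumptions of the theorem, $2/\varepsilon$ is at most half of the right side. ∎

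**Lemma C.2.** For integers $d,n_0\ge4$, one of these families has dimension at most $d$, length $n\le n_0$, and $1/\varrho_n\ge N_{n_0}^{1/80}$.

*Proof.* Let $x=n_0/d$.

If $x\le1$, use Family A with $n=\lfloor n_0/4\rfloor\ge n_0/8$ and $B=\lfloor(d-1)/n\rfloor\ge2/x$. Then $1/\varrho_n\ge(2/x)^{n_0/8}$, while $N_{n_0}\le(2e/x)^{n_0}\le(2/x)^{3n_0}$.

If $1<x\le256$, use the previous choice with $d$ in place of $n_0$. Then $1/\varrho_n\ge2^{d/8}$, while $N_{n_0}\le(257e)^d\le2^{10d}$.

If $x>256$, use Family B with $r=\lfloor(d-1)/2\rfloor\ge d/4$ and $B=\lfloor\sqrt x\rfloor\ge3x^{1/4}$. Then $1/\varrho_n\ge x^{d/16}$, while $N_{n_0}\le(e(1+x))^d\le x^{2d}$. ∎

**Proof of Theorem 5.6.** (a) Let $n_0=\lfloor\log H/(2\log(1/\sigma))\rfloor\ge4$. Take the family from Lemma C.2, padded with zeros to dimension $d$. Since $\ell\le3n_0$, we have $1/\varrho_n\ge N_\ell^{1/240}$.

Next, $\chi\le2\sigma^{-n}\le2\sqrt H$. Also $H\ge9^n$, which gives $H\ge n+2$ and $n\le H^{1/4}$. Lemma C.1 with $\varepsilon=1/8$ yields
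$$K+16\ge\min\{N_\ell^{1/240}/8,\ H^{1/4}/32\}\ge\Psi^{1/240}/32 .$$

(b) Apply Lemmas C.1 and C.2 with $\sigma=1$ and $n_0=H-2$. ∎

**Proof of Corollary 5.7.** (a) Since $\ell_{1/8}\le4\ell$, we have $\Psi_{1/8}\le\Psi^4$. The upper bound follows from Corollary 5.4, and the lower bound is Theorem 5.6(a). Outside the range of that theorem, either $d\le3$ or $\ell\le8$. Then $N_\ell\le\max\{(\ell+1)^3,(d+1)^8\}$, and $\ell\le\lceil\log H\rceil$.

(b) For fixed $d$ and $\sigma$, $\Psi$ has order $(\log H)^d$. Apply (a).

(c) Suppose $\sigma(H)\le H^{-c}$. If $\varepsilon\ge1/H$, then $\Psi_\varepsilon\le(d+1)^{\lceil2/c\rceil}$. Otherwise $\Psi_\varepsilon\le H<1/\varepsilon$. In both cases Corollary 5.4 gives a polynomial bound.

If no such $c$ exists, then $\ell\to\infty$ along a sequence of horizons. Take $d=\ell\lceil\log H\rceil=O(\log^2H)$. Then $N_\ell\ge(d/\ell)^\ell\ge(\log H)^\ell$. By Theorem 5.6(a), along this sequence $K^*$ eventually exceeds every polynomial in $d$ and $\log H$. ∎

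## D Auxiliary Lemmas

The first lemma is a standard form of the Hellinger chain rule. See Foster et al. (2024) for related inequalities.

**Lemma D.1.** For any model $\theta_j$ and any stopping time $T\le H$,
$$\mathbb E_*(Y_{j,T}-1)^2\le\mathbb E_*\sum_{t<T}Y_{j,t}D_{j,t}^2\le D_j^2 .$$

*Proof.* We have $\mathbb E_*[Y_{j,t+1}\mid\tau_t]=Y_{j,t}(1-D_{j,t}^2/2)$. So the middle expression equals $2-2\mathbb E_*Y_{j,T}$. The first inequality follows because $\mathbb E_*Y_{j,T}^2\le1$. The second follows because the summands are nonnegative and $2-2\mathbb E_*Y_{j,H}=D_j^2$. ∎

**Lemma D.2.** Let $q,q_0,\dots,q_m$ be distributions with $q_0-q=\sum_{j\ge1}w_j(q_j-q)+\xi$. If $\kappa\ge\max\{1,\sum_j|w_j|\}$, then
$$D^2(q_0,q)\le24\kappa^2\sum_{j\ge1}D^2(q_j,q)+2\|\xi\|_1 .$$

*Proof.* Fix a coordinate and let $\varphi(x)=x^2/\max\{q,|x|\}$, with $\varphi(0)=0$. The quantity $(\sqrt{q_j}+\sqrt q)^2$ lies between $\max\{q,|q_j-q|\}$ and six times this maximum. Hence
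$$\varphi(q_j-q)/6\le(\sqrt{q_j}-\sqrt q)^2\le\varphi(q_j-q).$$
The function $\varphi$ increases with $|x|$. It satisfies $\varphi(x)\le|x|$, and $\varphi(cx)\le c^2\varphi(x)$ for $c\ge1$. Since $|q_0-q|\le2\max\{\kappa\max_{j\ge1}|q_j-q|,\,|\xi|\}$, we obtain
$$\varphi(q_0-q)\le4\kappa^2\sum_{j\ge1}\varphi(q_j-q)+2|\xi| .$$
Summing over coordinates proves the lemma. ∎
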